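# Oracle property of the unbounded penalty with a likelihood-estimated shape in Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the normal–gamma random-effect model of Lee and Oh when its shape parameter is estimated from the marginal likelihood and the variance-component ratio is any fixed constant. The setting is Gaussian regression with known error variance $\phi$, $n$ observations, and $d$ predictors, of which $s\ge1$ are active and a nonvanishing fraction are null. The predictors may be correlated and $d$ may greatly exceed $n$. We assume a lower sparse-eigenvalue bound, and nonzero coefficients that are bounded and sufficiently far from zero. Under these conditions the fitted model singles out one local solution of the $h$-likelihood equations, and this solution has the oracle property. No tuning sequence has to be chosen. When the logarithm of the shape is integrated out, the conditional mean of the coefficients has prediction risk $\phi s\{1+(2+o(1))/\log(nd/s)\}$, with the same constant 2 for all such designs.

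*AMS subject classifications:* 62J07, 62F12

*Keywords:* Marginal likelihood; Oracle property; Random-effect models; Stein's identity; Variable selection

## 1. Introduction

We work with the linear model

$$y=X\beta^0+\varepsilon,\qquad \varepsilon\sim N(0,\phi I_n),\tag{1}$$

where $X$ is a fixed $n\times d$ matrix whose columns satisfy $\|X_j\|^2\le n$, and $\phi$ is known. Let $S$ be the support of $\beta^0$ and $s=|S|$. The oracle estimator $\beta^{or}$ is the least squares estimator supported on $S$. An estimator has the oracle property if it selects $S$ with probability tending to one and has the limiting distribution of $\beta^{or}$.

Penalized least squares attains this property when its tuning parameter follows a suitable sequence; see Fan and Li [4], Zou [17] and, for large $d$, Fan, Xue and Zou [5]. Lee and Oh [9] derived from a random-effect model a penalty that is unbounded at the origin. It has a variance-component ratio $\lambda$ and a shape $w$. Their Theorem 1 states that, for fixed $d$, a local maximizer of the $h$-likelihood has the oracle property even with $\lambda$ fixed. The theorem does not say which local maximizer this is, and the theory of a data-driven $w$ was left open. Kwon, Oh and Lee [8] carried the penalty over to high-dimensional generalized linear models. For a modified penalty, Ng, Oh and Lee [10] proved selection consistency and uniqueness of a local solution within a restricted search space.

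The same model is known as the normal–gamma prior [1,7], so the theory of continuous shrinkage priors is also relevant. For general designs, Song and Liang [13] proved selection consistency and posterior normality when the concentration of the prior is prescribed in advance. For normal means, van der Pas, Szabó and van der Vaart [15] obtained contraction rates with a learned horseshoe scale.

The closest work is that of Wakayama [16]. For orthogonal designs and three other prior families, he determined the order of the risk at null coefficients when the shrinkage is learned. With standard unpenalized hyperpriors this risk is of order $s$, so the oracle risk is missed. Penalized hyperpriors reduce it, but throughout his class it remains of larger order than $s/\log n$.

We show that the normal–gamma model needs no such penalty. Put $L=\log(nd/s)$. Our conditions are (C1)–(C3) of Section 3, chiefly a sparse-eigenvalue bound at an order exceeding $sL$, and $n\min_{j\in S}(\beta^0_j)^2\gg L(s+L)$. Under them we prove two results.

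- An explicitly defined $h$-likelihood estimator, with $\lambda$ fixed and $w$ estimated by likelihood, has the oracle property. This replaces the existence statement of [9] by a statement about a specified estimator, and it allows $d\gg n$ and $s\to\infty$.
- When $\log w$ is integrated out, the risk of the conditional mean exceeds that of the oracle by $(2+o(1))\phi s/L$. This is an exact constant, it holds for correlated designs, and its order is below those found in [16].

To our knowledge, neither result was previously available for a continuous shrinkage model whose sparsity parameter is learned under a general design with $d>n$.

Section 2 defines the estimator, Section 3 establishes its properties, and Section 4 concludes. The Appendix analyzes the conditional distribution of the random effects.

## 2. Unbounded penalty with an estimated shape

In the working model of [9], independently over $j$,

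$$\beta_j\mid u_j\sim N(0,\theta u_j),\qquad u_j\sim\text{Gamma}(\text{shape }1/w,\ \text{rate }1/w).\tag{2}$$

Throughout, $\theta>0$ and hence $\lambda=\phi/\theta$ are fixed. Profiling $u_j$ out of the $h$-likelihood gives a penalty that is unbounded at zero for $w>2$. Its derivative is $p_\lambda'(|t|)=|t|W(t)$, where, by (7) and (10) of [9],

$$W(t)=\frac{\lambda}{\hat u(t)}=\frac{\phi}{2t^2}\Big\{g+\sqrt{g^2+8t^2/(w\theta)}\Big\},\qquad g=1-2/w.\tag{3}$$

An $h$-likelihood estimator solves the score equations in its nonzero coordinates. On a set $M$ of predictors it is computed by iterative weighted least squares (IWLS),

$$\gamma\ \leftarrow\ \big[X_M^TX_M+\mathrm{diag}\{W(\gamma_j)\}\big]^{-1}X_M^Ty.\tag{4}$$

The starting value matters. The usual one does not lead to the oracle solution, as we show by a calculation like that of Frommlet and Nuel [6] for the adaptive ridge.

**Proposition 1.** *Let $X^TX=nI$, let $\lambda$ be fixed, and let $w>2$ be arbitrary, possibly data-dependent. Start (4) on all predictors at the least squares estimator. Then each null predictor has a nonzero limit with probability at least $2\Phi(-2)-o(1)$, where $2\Phi(-2)\approx0.0455$.*

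**Proof.** Let $z$ be the least squares estimate of a null coefficient, and by symmetry take $z>0$. The map $t\mapsto z/\{1+W(t)/n\}$ is increasing on $(0,\infty)$ and is less than $z$. The iterates therefore decrease to the largest positive root of $t+tW(t)/n=z$, if there is one. By (3), $tW(t)\le\phi/t+\phi/\sqrt\theta$. Evaluating at $t=\sqrt{\phi/n}$ shows that a root exists when $z\ge2\sqrt{\phi/n}+\phi/(n\sqrt\theta)$. Finally, the least squares estimate is $N(0,\phi/n)$. $\square$

We let the marginal likelihood of $w$, obtained by integrating $\beta$ and $u$ out of the working model, determine the starting value. There are two versions.

- **Integrated version.** Give $\log w$ the uniform distribution on $[\log4,\,2\log(nd)]$. Conditional moments given $y$ are averaged over $w$, and $\hat w=1/E(w^{-1}\mid y)$.
- **Maximum likelihood (ML) version.** Let $\hat w$ maximize the marginal likelihood over the powers of two in $[4,(nd)^2]$. Conditional moments are computed at $w=\hat w$.

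In both versions, put

$$\tilde\beta=E(\beta\mid y),\qquad V=\mathrm{tr}\,\mathrm{Var}(X\beta\mid y),\qquad \hat S=\{j:\ n\tilde\beta_j^2>V\}.\tag{5}$$

Thus a predictor is kept when its standardized squared effect exceeds the total conditional variance of the fit. The estimator $\hat\beta$ is zero outside $\hat S$. On $\hat S$ it is the limit of (4) with $w=\hat w$, started at $\tilde\beta_{\hat S}$. If the limit does not exist, set $\hat\beta=0$.

## 3. Oracle property in variable selection

The quantities $d$, $s$, $X$ and $\beta^0$ may depend on $n$. Write $b=\min_{j\in S}|\beta_j^0|$ and $L=\log(nd/s)$. For positive constants $c_0,C_0,\rho$, we assume the following.

- **(C1)** $1\le s\le(1-c_0)d$, $\ \max_j|\beta_j^0|\le C_0$, and $s|\log b|=o(dL)$.
- **(C2)** There is $K=K_n$ with $K/(sL)\to\infty$ such that $\|Xv\|^2\ge\rho n\|v\|^2$ for all $v$ with at most $K$ nonzero entries.
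- **(C3)** $nb^2/\{L(s+L)\}\to\infty$.

Given the other conditions, the last part of (C1) is automatic if $s=o(d)$ or if $b$ is bounded away from zero.

**Theorem 1.** *Assume (1) with known $\phi$, and (C1)–(C3). For any fixed $\lambda>0$, the following hold as $n\to\infty$.*

*(1) In both versions, $\hat\beta$ has the oracle property:*

*(a) Sparsity: with probability tending to one, IWLS converges, and $\hat\beta$ is an $h$-likelihood estimator with support exactly $S$.*

*(b) Asymptotic normality: $\|X(\hat\beta-\beta^{or})\|\to0$ in probability. Hence, for every deterministic sequence of nonzero $c\in\mathbb R^s$,*
$$\frac{c^T(\hat\beta_S-\beta^0_S)}{\{\phi\,c^T(X_S^TX_S)^{-1}c\}^{1/2}}\to N(0,1)\quad\text{in distribution.}$$

*(2) In the integrated version, $E(1/\hat w)=(1+o(1))\,s/\{(d-s)L\}$, and*
$$E\|X(\tilde\beta-\beta^{or})\|^2=(2+o(1))\frac{\phi s}{L},\qquad E\|X(\tilde\beta-\beta^0)\|^2=\phi s\Big\{1+\frac{2+o(1)}{L}\Big\}.\tag{6}$$
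*In particular, $X(\tilde\beta-\beta^{or})\to0$ in mean square if and only if $s=o(L)$.*

*(3) In the ML version, $\hat ws/(dL)$ and its reciprocal are $O_p(1)$, and $\|X(\tilde\beta-\beta^{or})\|^2=O_p(s/L)$.*

Both versions follow from one proposition. Dividing $y$ by $\sqrt\phi$, we take $\phi=1$ in all proofs. Put

$$a=1/w,\qquad a_*=\frac{s}{(d-s)L},\qquad x=a/a_*.$$

Call a sequence of measures $\nu$ on $[(nd)^{-2},1/4]$ *admissible* if $\nu([a,2a])\le2$ for all $a$, and $\nu\{1/x_0\le x\le x_0\}\ge1/2$ for some constant $x_0$ and all large $n$. Taking $\nu$ as the unnormalized distribution of $a$ in (2) defines a conditional law of $(a,\beta)$ given $y$, and hence $\tilde\beta$ and $V$. We write $\mathbb P$ and $\mathbb E$ for the joint law in which $y$ follows (1) and $(a,\beta)$ follows this conditional law.

**Proposition 2.** *Assume (C1)–(C3), let $\phi=1$, and let $\nu$ be admissible.*

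*(i) $\mathbb Ex=O(1)$, and $\limsup\mathbb P(x\notin[1/z,z])\le C/z$ for all $z\ge1$. If $\nu(da)=da/a$, then $\mathbb Ex\to1$.*

*(ii) Both $E\|X(\tilde\beta-\beta^{or})\|^2$ and $E\|X(\tilde\beta-\beta^0)\|^2-s$ equal $\{2\mathbb Ex+o(1)\}s/L$.*

*(iii) $nE\|\tilde\beta-\beta^{or}\|^2=o(s)$, $\ EV=O(sL)$, and $P(V\ge s/2)\to1$.*

The proposition is proved in the Appendix.

**Proof of Theorem 1.** The integrated version corresponds to the admissible measure $da/a$. Thus result (2) follows from (i) and (ii).

For result (3), let $\nu$ be counting measure on the dyadic grid, which is admissible. At most $1+2\log_2z$ grid points have $x\in[1/z,z]$. If the maximizer lies outside this window, the complement of the window has conditional probability at least $1/(2+2\log_2z)$. By (i) and Markov's inequality, this happens with probability at most $C(1+\log z)/z+o(1)$. The assertion on $\hat w$ follows.

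For fixed $z$, point masses at grid points of the window are admissible, and there are boundedly many of them. Apply (ii) and (iii) to each, take a union bound, and let $z\to\infty$. This completes (3). It also shows that, in both versions,

$$n\|\tilde\beta-\beta^{or}\|^2=o_p(s),\qquad V=O_p(sL),\qquad P(V\ge s/2)\to1.\tag{7}$$

We turn to result (1). By (7), $\max_{j\notin S}n\tilde\beta_j^2=o_p(s)$. By (C2), $n\|\beta^{or}-\beta^0\|^2=O_p(s)$, so $\|\tilde\beta-\beta^0\|=o_p(b)$. Thus $\min_{j\in S}n\tilde\beta_j^2\ge nb^2/4\gg sL$ with probability tending to one. It follows that $P(\hat S=S)\to1$.

Let $\mathcal B=\{\gamma\in\mathbb R^S:\|\gamma-\beta_S^0\|\le b/2\}$. With probability tending to one, $\tilde\beta_S\in\mathcal B$ and $\|\beta^{or}-\beta^0\|\le b/4$. Let $T$ be the map (4) with $M=S$, and put $\Sigma=X_S^TX_S$ and $W_\gamma=\mathrm{diag}\{W(\gamma_j)\}$. On $\mathcal B$, uniformly in $w\ge4$, (3) gives $W(\gamma_j)\le C|\beta^0_j|^{-2}$ and $|W'(\gamma_j)|\le C|\beta^0_j|^{-3}$. Since $T(\gamma)-\beta_S^{or}=-(\Sigma+W_\gamma)^{-1}W_\gamma\beta^{or}_S$,

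$$\|X_S\{T(\gamma)-\beta_S^{or}\}\|^2\le\frac{\|W_\gamma\beta_S^{or}\|^2}{\rho n}\le\frac{Cs}{nb^2}\to0.\tag{8}$$

In particular, $T$ maps $\mathcal B$ into itself. The identity
$$T(\gamma)-T(\gamma')=(\Sigma+W_\gamma)^{-1}(W_{\gamma'}-W_\gamma)T(\gamma')$$
shows that $T$ has Lipschitz constant at most $C/(nb^2)\to0$ on $\mathcal B$. Hence IWLS converges to a fixed point in $\mathcal B$. This point solves the score equations and has no zero entry, which proves (a).

The first claim of (b) is (8). The second follows because $\beta^{or}_S\sim N(\beta_S^0,\Sigma^{-1})$ and $|c^Tv|\le(c^T\Sigma^{-1}c)^{1/2}\|X_Sv\|$. $\square$

**Remark.** Up to a constant rescaling of $X$, the conditions hold when $d$ and $\beta^0$ are fixed, $0<s<d$, and $X^TX/n$ has a positive definite limit. They also hold with high probability for i.i.d. centered Gaussian rows whose covariance has bounded diagonal and smallest eigenvalue bounded below, provided that (C1) holds, $b$ is bounded below and $sL^2=o(n)$; see [12]. No irrepresentable condition or upper sparse-eigenvalue bound is used.

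For polynomial-tailed priors, the normal approximation in [13, Corollary 3.1 of the arXiv version] assumes $nb^2\gg s^3\log d$. Condition (C3) is weaker when $d\ge n$ and $s^3\gg\log d$. On the other hand, [13] needs the eigenvalue bound only at an order exceeding $s$, [16] allows weaker signals, and both treat an unknown variance.

## 4. Conclusion

With $\lambda$ fixed, unboundedness of the penalty does not make the usual IWLS solution an oracle estimator. Under (C1)–(C3), estimating the shape by likelihood and starting from (5) does. The likelihood drives $w$ to the order $dL/s$. In the integrated version, the null predictors then add $2\phi(d-s)E(1/\hat w)$ to the prediction risk, to first order.

The results assume Gaussian errors with known variance, and the exact constant is proved only for the integrated version. We do not claim that (C3) is necessary, and we give no bound on the cost of computing the conditional moments.

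## Appendix. The conditional distribution of the random effects

Let $N$ be the complement of $S$, and put $\delta=\beta-\beta^0$. Let $P_M$ be the projection onto the column space of $X_M$. The letters $c,C$ denote positive constants, and $n$ is large.

Conditions (C1) and (C3) give $L(s+L)=o(n)$. Hence $\max(\log n,\log d)\le L$, $L\to\infty$, and $1/(dL)\le a_*\le C/L$. Decreasing $K$ if necessary, we assume that it is an integer with $K\le sL^{3/2}$. We use repeatedly that $(d-s)aL=sx$.

### The marginal density

Let $\pi_a$ be the density of $\beta_j$ under (2), and also the product law of $\beta$. Put $\psi_a=\pi_a'/\pi_a$. Let $\xi=Z^{-2}$ with $Z$ standard normal. With $r=at^2/\theta$, the substitution $u=t^2\xi/\theta$ gives

$$\pi_a(t)=\frac{a\,E\{(r\xi)^ae^{-r\xi}\}}{\Gamma(1+a)\,|t|}.\tag{9}$$

**Lemma 1.** *The following hold uniformly in $0<a\le1/4$ and $t\ne0$, with $r=at^2/\theta$.*

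*(a) $\pi_a(t)\le ae^{Ca}/|t|$.*

*(b) If $t>0$ and $r\le1$, then*
$$\big|\log\pi_a(|\beta_j|\le t)-a\log r\big|\le Ca,\qquad E(\beta_j^2\mid|\beta_j|\le t)\le Cat^2,$$
*and the density of $\beta_j$ given $|\beta_j|>t$ is at most $C/t$.*

*(c) $t\psi_a(t)=2a-1-2\omega_a(t)$, where $0\le\omega_a(t)\le C(r^{1/8}+r)$.*

**Proof.** Part (a) follows from $z^ae^{-z}\le1$.

For (b), we have $\pi_a(|\beta_j|\le t)=EF(r\xi)$, where $F$ is the Gamma$(a,1)$ distribution function. It satisfies
$$e^{-a}\min(z,1)^a\le F(z)\le z^a/\Gamma(1+a),$$
the lower bound by Jensen's inequality for the Beta$(a,1)$ law. Both $E\xi^a$ and $E\min(\xi,1)^a$ are $e^{O(a)}$, which gives the first claim. The second follows from the first and the bound $\pi_a(t')\le Car^a/|t'|$ for $|t'|\le t$. For the third, $\pi_a$ decreases on $(0,\infty)$, and (9) gives $\pi_a(2t)\ge c\pi_a(t)$. Hence $\pi_a(|\beta_j|>t)\ge ct\pi_a(t)$.

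Differentiating (9) gives (c) with $\omega_a=rE(\xi^{1+a}e^{-r\xi})/E(\xi^ae^{-r\xi})$. For $r\le1$, use $ze^{-z}\le z^{1/8}$ and $E\xi^{3/8}<\infty$. For $r>1$, use that $\omega_a/r$ decreases in $r$. $\square$

### An identity for every design

Integration by parts under the conditional law was used by Dalalyan, Grappin and Paris [3] for the Laplace prior. When it is combined with Stein's identity [14], the conditional covariance cancels.

**Lemma 2.** *Let $v:\mathbb R^d\to\mathbb R^d$ be continuously differentiable, with $v$ and its derivatives of polynomial growth, and with $v_j(\beta)=0$ whenever $\beta_j=0$. Put $\mathcal Dv=\sum_j\{\partial_jv_j+v_j\psi_a(\beta_j)\}$. Then, for any $X$ and $\beta^0$,*

$$E\{\mathcal Dv+(Xv)^T(y-X\beta)\mid y\}=0\quad\text{for every }y,\tag{10}$$

$$E\big[\{XE(v\mid y)\}^TX(\tilde\beta-\beta^0)\big]=\mathbb E\,\mathcal Dv.\tag{11}$$

**Proof.** We have $|t|\pi_a(t)=O(|t|^{2a})$ at zero, and $\pi_a$ has exponential tails. So $v_j\pi_a(\beta_j)e^{-\|y-X\beta\|^2/2}$ is absolutely continuous in $\beta_j$ and vanishes at infinity. Its derivative is integrable by Lemma 1(c). Integrating this derivative over $(\beta,a)$ and summing over $j$ gives (10).

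For fixed $n$, $E(e^{c\|\beta\|_1}\mid y)\le Ce^{C\|y\|^2}$ for suitable $c,C$. Hence conditional moments grow polynomially in $y$, and Stein's identity applies. Put $\bar v=E(v\mid y)$. Since $\partial E(f\mid y)/\partial y_i=\mathrm{Cov}\{f,(X\beta)_i\mid y\}$,
$$E(\varepsilon^TX\bar v)=\mathbb E\{(Xv)^TX\beta\}-E\{(X\bar v)^TX\tilde\beta\}.$$
Averaging (10) gives $\mathbb E\,\mathcal Dv=\mathbb E\{(Xv)^TX\beta\}-E\{(X\bar v)^T(X\beta^0+\varepsilon)\}$. Substitution proves (11). $\square$

For example, if $\beta^0=0$ and $w$ is fixed, then $v=\beta$ gives $E\|X\tilde\beta\|^2\le2d/w$ for every design. This is the source of the constant 2 in (6).

### Localization

Put $\eta=(nd)^{-8}$ and $k=\#\{j\in N:|\beta_j|>\eta\}$.

**Lemma 3.** *Let $\nu$ be admissible. Then $\mathbb E\|\beta\|^i=O\{(nd)^{3i}\}$ for each fixed $i\ge1$. For every fixed $A$ there is an event $G$, with $\mathbb P(G^c)=O\{(nd)^{-A}\}$, on which*

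$$x\le L^3,\qquad k\le K/2,\qquad\|X\delta\|^2+n\|\delta\|^2\le C(k+s)L,\tag{12}$$

*and $|\delta_j|\le|\beta^0_j|/2$ for all $j\in S$. Moreover, $\mathbb E\{(k+s)^21_G\}\le Cs^2$ and $\mathbb E(x^21_G)\le C$, and Proposition 2(i) holds.*

**Proof.** We may take $A$ large. Define
$$R(\beta)=e^{\varepsilon^TX\delta-\|X\delta\|^2/2},\qquad m_a=\int R\,d\pi_a,\qquad m=\int m_a\,\nu(da).$$
The conditional law of $(a,\beta)$ is $R\,d\pi_a\,d\nu/m$. Let $\mathcal E$ be the set of noise vectors with $\|P_M\varepsilon\|^2\le C_1|M|L$ for all nonempty $M$. The bound $P(\chi_i^2>t)\le2^{i/2}e^{-t/4}$ and a union bound give $P(\varepsilon\notin\mathcal E)\le(nd)^{-A}$ for large $C_1$.

*Step 1: lower bounds for $m$.* We use symmetry and Jensen's inequality, as in [2]. Fix $z$, and let $x\in[1/z,z]$. By Lemma 1(b), the box $Q=\{n\beta_j^2\le1,\ j\in N\}$ satisfies
$$\pi_a(Q)=e^{-sx+o(s)},\qquad E_{\pi_a}(\|X_N\beta_N\|^2\mid Q)\le Cs/L.$$
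By (C1), $a\log a\to0$ and $a\log b\to0$. So (9) gives $\pi_a(\beta_j)\ge(1-o(1))a/|\beta_j^0|$, uniformly over $j\in S$, when $\max_{j\in S}|\delta_j|=o(b)$.

First restrict the integral to $Q$ and to $|\delta_j|\le n^{-1/2}$ for $j\in S$, and insert this lower bound for the density. Jensen's inequality for the resulting symmetric law of $\delta$ gives $m_a\ge(ca/\sqrt n)^se^{-Cs}$. Therefore

$$m\ge e^{-CsL}\quad\text{for every }y.\tag{13}$$

We have $ER(\beta)=1$, the total mass of $\nu$ is $O(L)$, and $E_{\pi_a}\exp(\beta_j\sqrt{a/\theta})=2^a$. Thus
$$\mathbb P(\|\beta\|_\infty>t)\le\exp\{CsL-t/(nd\sqrt\theta)\},$$
which proves the moment bound.

For a sharper bound, put $\gamma=\beta_S+(X_S^TX_S)^{-1}X_S^TX_N\beta_N$ and $\mu=(I-P_S)X_N\beta_N$. Then

$$R(\beta)=e^{\|P_S\varepsilon\|^2/2}\;e^{-\|X_S(\gamma-\beta_S^{or})\|^2/2}\;e^{\varepsilon^T\mu-\|\mu\|^2/2}.\tag{14}$$

Restrict $\gamma$ to $\|X_S(\gamma-\beta^{or}_S)\|^2\le sL$, and $\beta_N$ to the symmetric set $Q\cap\{\|X_N\beta_N\|^2\le s\}$. By Markov's inequality, these restrictions keep a fraction $1-O(1/L)$ of the Gaussian integral and of $\pi_a(Q)$. For $\varepsilon\in\mathcal E$ they imply $\|\delta_S\|^2\le CsL/n=o(b^2)$. By Jensen's inequality, the last factor of (14) has average at least $e^{-Cs/L}$. Hence, for $\varepsilon\in\mathcal E$ and uniformly in $x\in[1/z,z]$,

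$$m_a\ge m_0\,x^se^{-sx-o(s)},\qquad m_0=\frac{a_*^s\,e^{\|P_S\varepsilon\|^2/2}}{\det(X_S^TX_S/2\pi)^{1/2}\prod_{j\in S}|\beta_j^0|}.\tag{15}$$

In particular, $m\ge m_0e^{-Cs}$ for $\varepsilon\in\mathcal E$.

*Step 2: dense coefficient vectors.* Let $\ell(t)=\#\{j\in N:n\beta_j^2>t\}$, $\ p(t)=\pi_a(n\beta_j^2>t)$ and $q=\pi_a(|\beta_j|>\eta)$. For $x\le L^3$ we have $a/n\le CL^2e^{-L}$. Lemma 1(b) then gives, for $t\in\{L^2,L^5\}$,

$$1-p(t)\le e^{-aL(1-o(1))},\qquad1-q\ge e^{-CaL}.\tag{16}$$

Hence $p(L^2)/q\ge4c_1$ for a constant $c_1\in(0,1/4]$. Under $\pi_a$ and given $k$, the count $\ell(L^2)$ is binomial with parameters $k$ and $p(L^2)/q$.

For $x>L^3$, Lemma 1(b) and $L^2=o(n)$ give $p(L^2)\ge a/2$. So $\ell(L^2)$ is binomial with mean at least $sL^2/2\ge K$. Chernoff's bound now shows, for every $a$, that
$$\pi_a\big(\ell(L^2)\le c_1K,\ \text{and either }k>K/2\text{ or }x>L^3\big)\le e^{-cK}.$$

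Next consider $\ell(L^2)>c_1K$. A change of measure gives $E\{R(\beta)1_{\varepsilon\in\mathcal E}\}=P(X\delta+\varepsilon\in\mathcal E)$. Draw $\beta\sim\pi_a$ independently of $\varepsilon$, and condition on the set of indices counted by $\ell(L^2)$. Let $M$ consist of its first $i=\lceil c_1K\rceil$ elements, and condition also on $\varepsilon$ and on the coordinates outside $M$.

By (C2), the inequality $\|P_M(X\delta+\varepsilon)\|^2\le C_1iL$ confines $\beta_M$ to a ball of radius $C(iL/n)^{1/2}$. This ball has volume at most $(CL/n)^{i/2}$. By Lemma 1(b), the conditional density of $\beta_M$ is at most $(C\sqrt n/L)^i$. So the conditional probability of $X\delta+\varepsilon\in\mathcal E$ is at most $(C/\sqrt L)^i\le e^{-cK}$.

Combining the two cases with (13),
$$\mathbb P(\varepsilon\in\mathcal E,\ \text{and either }k>K/2\text{ or }x>L^3)\le e^{CsL-cK}=O\{(nd)^{-A}\}.$$

*Step 3: the size of $\delta$.* Suppose that $\varepsilon\in\mathcal E$ and $k\le K/2$. Null coordinates of size at most $\eta$ contribute at most one to both $\|X\delta\|$ and $|\varepsilon^TX\delta|$. Therefore
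$$\log R\le\{C_1(k+s)L\}^{1/2}(\|X\delta\|+1)+1-\|X\delta\|^2/2.$$
For large $C_2$, this is at most $-C_2sL/4$ whenever $\|X\delta\|^2>C_2(k+s)L$. By (13), such $\beta$ have conditional probability $O\{(nd)^{-A}\}$. For the remaining $\beta$, (C2) bounds $n\|\delta\|^2$.

Thus the event $\mathcal R$ that $\varepsilon\in\mathcal E$ and (12) holds has probability $1-O\{(nd)^{-A}\}$. On $\mathcal R$, we have $\ell(L^5)\le CK/L^4\le s/L^2$.

*Step 4: a generating function.* For $x\le L^3$ and $0\le\tau\le1$, put
$$\Psi_a(\tau)=E_{\pi_a}\big[e^{\tau k}1\{\ell(L^5)\le s/L^2\}\big].$$
Write $p=p(L^5)$, and bound the indicator by $e^{s/L-L\ell(L^5)}$. This gives
$$\Psi_a(\tau)\le e^{s/L}(1-p)^{d-s}\Big\{1+(e^\tau-1)\frac{q-p}{1-p}+e^{\tau-L}\frac p{1-p}\Big\}^{d-s}.$$
Both $p$ and $(q-p)/(1-p)$ are at most $q\le CaL$. Also $1/(1-p)\le Cn^{1/4}\le Ce^{L/4}$ by Lemma 1(b). With (16), it follows that

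$$\Psi_a(\tau)\le\exp\{s/L-sx(1-C\tau-o(1))\}.\tag{17}$$

Fix $\tau>0$ so small that $\Psi_a(\tau)\le e^{s/L-sx/2}$.

*Step 5: the active coordinates.* For $J\subset S$, let $\mathcal R_J$ be the part of $\mathcal R$ on which $\{j\in S:|\delta_j|>|\beta_j^0|/2\}=J$. On this event, $\pi_a(\beta_j)\le Ca/|\beta^0_j|$ for $j\in S\setminus J$.

Insert this bound and integrate over all $\beta_{S\setminus J}$, using the factorization (14) with $S\setminus J$ in place of $S$. The last factor has expectation one over $\varepsilon$. Moreover,
$$\|P_{S\setminus J}\varepsilon\|\le\|P_S\varepsilon\|,\qquad\det(X_S^TX_S)\le n^{|J|}\det(X_{S\setminus J}^TX_{S\setminus J}).$$
Dividing by $m\ge m_0e^{-Cs}$, we obtain, for any $F\ge0$,

$$\mathbb E\{F(x)e^{\tau k}1_{\mathcal R_J}\}\le C^se^{C|J|L}\int F(x)\,x^{s-|J|}e^{-sx/2}\,\nu(da).\tag{18}$$

If $J\ne\emptyset$, then (12) forces $k+s\ge c|J|nb^2/L$ on $\mathcal R_J$. Since $x^{s-|J|}e^{-sx/2}\le1$,
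$$\mathbb P(\mathcal R_J)\le\exp\{C|J|(s+L)-c|J|nb^2/L\}.$$
By (C3), the sum over the fewer than $2^s$ nonempty sets $J$ is $O\{(nd)^{-A}\}$. We take $G=\mathcal R_\emptyset$.

For $J=\emptyset$, (18) gives $\mathbb E(e^{\tau k}1_G)\le C^s$, and hence $\mathbb E\{(k+s)^21_G\}\le Cs^2$. It also shows that the law of $x$ on $G$ is dominated by $(Cxe^{-x/2})^s\nu$. Outside a fixed compact subset of $(0,\infty)$, this is at most $Cxe^{-x/2}\nu$. Summing over dyadic intervals gives $\mathbb E(x^21_G)\le C$ and $\mathbb P(G,\ x\notin[1/z,z])\le C/z$. Since $x\le dL$ always, $G^c$ contributes $o(1)$ to $\mathbb Ex$.

*Step 6: the case $\nu=da/a$.* On $G$, we have $\sum_{j\in S}|\delta_j/\beta_j^0|\le\tau_n(k+s)/2$, where $\tau_n=C\{L/(nb^2)\}^{1/2}\to0$. Lemma 1(a) gives
$$\prod_{j\in S}\pi_a(\beta_j)\le a^se^{Cas+\tau_n(k+s)}\prod_{j\in S}|\beta_j^0|^{-1}.$$
Integrating (15), with $z\to\infty$ sufficiently slowly, gives $m\ge m_0e^{-o(s)}\Gamma(s)s^{-s}$ for $\varepsilon\in\mathcal E$. Repeat Step 5 for $J=\emptyset$ with these two bounds, using (17) at $\tau_n$. For some $\epsilon_n\to0$,
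$$\mathbb E\{F(x)1_G\}\le\int F(x)\,e^{\epsilon_ns(1+x)}g_s(x)\,dx,$$
where $g_s$ is the gamma density with shape $s$ and mean one.

It suffices to consider subsequences on which $s$ is constant or $s\to\infty$. In the first case, the dominating measure and the law of $x$ on $G$ both have mass tending to one. So this law converges to $g_s$, and $x$ is uniformly integrable. In the second case, $g_s(x)\le\sqrt s\,x^{-1}e^{-s(x-1-\log x)}$ shows that $\mathbb E\{(1+x)1_G1_{|x-1|>t}\}\to0$ for each $t>0$. In both cases, $\mathbb Ex\to1$. $\square$

### Proof of Proposition 2

Part (i) was proved in Lemma 3. For the rest we need some notation.

- Let $\chi_0$ be a smooth function equal to one on $[-0.6,0.6]$ and zero outside $[-0.75,0.75]$, and put $\chi(\beta)=\prod_{j\in S}\chi_0(\delta_j/\beta_j^0)$. On $G$, $\chi=1$ and $\nabla\chi=0$.
- Let $Bv$ be the vector supported on $S$ with $XBv=P_SXv$. Then $B$ fixes vectors supported on $S$, and $\mathrm{tr}\,B=s$.
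- Write $\psi_j=\psi_a(\beta_j)$, $\ \omega_j=\omega_a(\beta_j)$ and $D=E\|X(\tilde\beta-\beta^{or})\|^2$.

By Lemma 1(c), $\|\psi_S\|\le C\sqrt s/b$ on the support of $\chi$. Every integrand below is bounded by a fixed power of $nd(1+\|\beta\|+\|\tilde\beta\|+\|\varepsilon\|)$. By Lemma 3 and the Cauchy–Schwarz inequality, we may take $A$ so large that $G^c$ contributes $O\{(nd)^{-2}\}$ to each expectation. These terms are absorbed in the remainders.

*From fitted values to coefficients.* The vector $\tilde\beta$ is not sparse, so we need the inequality

$$\rho n\|v\|^2\le\|Xv\|^2+n\|v\|_1^2/(K-1),\qquad v\in\mathbb R^d.\tag{19}$$

This is the transfer principle of Oliveira [11]. To verify it, let $U$ be the average of $K$ independent vectors, each equal to $\|v\|_1\mathrm{sgn}(v_j)e_j$ with probability $|v_j|/\|v\|_1$, where $e_j$ is the $j$th unit vector. With $H=X^TX-\rho nI$, (C2) gives
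$$0\le E(U^THU)\le(1-1/K)v^THv+n\|v\|_1^2/K.$$

On $G$, $\|\delta\|_1^2\le C(k+s)^2L/n$. Also $E\|\beta^{or}-\beta^0\|_1^2\le Cs^2/n$. Hence $nE\|\tilde\beta-\beta^{or}\|_1^2\le Cs^2L$, and (19) gives

$$nE\|\tilde\beta-\beta^{or}\|^2\le CD+o(s).\tag{20}$$

*The component in the true model.* Apply (10) with $v=\chi e_j$, $j\in S$. Up to terms from $G^c$, this gives $X_S^T(y-X\tilde\beta)=-E(\psi_S1_G\mid y)$. Since $X\beta^{or}=P_Sy$,

$$E\|P_SX(\tilde\beta-\beta^{or})\|^2\le Cs/(nb^2)=o(s/L^2).\tag{21}$$

*The orthogonal component.* Let $\zeta=(I-B)\delta$. Then $\zeta_N=\beta_N$, the vector $\zeta_S$ does not depend on $\beta_S$, and $X\zeta=(I-P_S)X\beta$. By (11) with $v=\chi\zeta$, and by Lemma 1(c),

$$E\|(I-P_S)X\tilde\beta\|^2=\frac{2s}L\mathbb Ex-2\,\mathbb E\Big(1_G\sum_{j\in N}\omega_j\Big)+\mathbb E(1_G\,\zeta_S^T\psi_S)+o(s/L).\tag{22}$$

We bound the two middle terms. Put $r_j=a\beta_j^2/\theta$. On $G$, $a/n\le CL^2e^{-L}$ and $k\le sL^{3/2}$, so $\sum_Nr_j\le sL^Ce^{-L}$. By Lemma 1(c) and Hölder's inequality,
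$$\sum_N\omega_j\le C\Big\{k^{7/8}\Big(\sum_Nr_j\Big)^{1/8}+\sum_Nr_j+d\eta^{1/4}\Big\}=o(s/L).$$

For $j\in S$, write $\psi_j=-1/\beta_j^0+f_j$, where
$$f_j=\frac{\delta_j}{\beta_j\beta_j^0}+\frac{2(a-\omega_j)}{\beta_j}.$$
On $G$, $\omega_j\le Cr_j^{1/8}$ and $|\beta_j|\ge b/2\ge n^{-1/2}$. Therefore
$$|f_j|\le C\big\{|\delta_j|/b^2+a/b+\sqrt n\,(a/n)^{1/8}\big\},\qquad\|\zeta_S\|^2\le C(k+s)L/n.$$
The moment bounds of Lemma 3 and the Cauchy–Schwarz inequality give
$$\mathbb E(1_G|\zeta_S^Tf|)\le\frac{CsL}{nb^2}+Ca_*s\Big(\frac L{nb^2}\Big)^{1/2}+sL^Ce^{-L/8}=o(s/L).$$

The remaining part of $\zeta_S^T\psi_S$ is linear in $\zeta$, and $\mathbb E\zeta=(I-B)E(\tilde\beta-\beta^{or})$. By (20) and (C2),
$$\Big|\sum_{j\in S}\mathbb E\zeta_j/\beta_j^0\Big|\le C\Big\{\frac{s(D+s)}{nb^2}\Big\}^{1/2}=o\Big(\frac{\sqrt{s(D+s)}}L\Big).$$

Adding (21) and (22) now gives
$$D=\frac{2s}L\mathbb Ex+o\Big(\frac{\sqrt{s(D+s)}}L\Big).$$
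As $D$ is finite and $\mathbb Ex=O(1)$, this first implies $D=O(s)$, and then $D=\{2\mathbb Ex+o(1)\}s/L$. Finally,
$$E\|X(\tilde\beta-\beta^0)\|^2=s+D+2E\{\varepsilon^TP_SX(\tilde\beta-\beta^{or})\},$$
and the last term is $o(s/L)$ by (21). This proves (ii).

*The conditional variance.* The first claim of (iii) follows from (ii) and (20). The second follows from $EV\le\mathbb E\|X\delta\|^2\le CsL$.

For the third, let $V_S=E\{\|P_SX(\beta-\tilde\beta)\|^2\mid y\}$, so that $V_S\le V$. At fixed $y$, apply (10) with $v=\chi B(\beta-\tilde\beta)$. This gives
$$V_S=s+E\big[1_G\{B(\beta-\tilde\beta)\}_S^T\psi_S\mid y\big]+o_p(1).$$
The middle term is at most $C\{V_S\,s/(nb^2)\}^{1/2}=o(1)V_S^{1/2}$ in absolute value. Hence $V_S/s\to1$ in probability, which proves (iii). $\square$

## References

[1] F. Caron, A. Doucet, Sparse Bayesian nonparametric regression, in: Proc. 25th Int. Conf. Machine Learning, 2008, pp. 88–95.

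[2] I. Castillo, J. Schmidt-Hieber, A. van der Vaart, Bayesian linear regression with sparse priors, Ann. Statist. 43 (2015) 1986–2018.

[3] A.S. Dalalyan, E. Grappin, Q. Paris, On the exponentially weighted aggregate with the Laplace prior, Ann. Statist. 46 (2018) 2452–2478.

[4] J. Fan, R. Li, Variable selection via nonconcave penalized likelihood and its oracle properties, J. Amer. Statist. Assoc. 96 (2001) 1348–1360.

[5] J. Fan, L. Xue, H. Zou, Strong oracle optimality of folded concave penalized estimation, Ann. Statist. 42 (2014) 819–849.

[6] F. Frommlet, G. Nuel, An adaptive ridge procedure for $L_0$ regularization, PLoS ONE 11 (2016) e0148620.

[7] J.E. Griffin, P.J. Brown, Inference with normal-gamma prior distributions in regression problems, Bayesian Anal. 5 (2010) 171–188.

[8] S. Kwon, S. Oh, Y. Lee, The use of random-effect models for high-dimensional variable selection problems, Comput. Statist. Data Anal. 103 (2016) 401–412.

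[9] Y. Lee, H.-S. Oh, A new sparse variable selection via random-effect model, J. Multivariate Anal. 125 (2014) 89–99.

[10] C.T. Ng, S. Oh, Y. Lee, Going beyond oracle property: selection consistency and uniqueness of local solution of the generalized linear model, Stat. Methodol. 32 (2016) 147–160.

[11] R.I. Oliveira, The lower tail of random quadratic forms with applications to ordinary least squares, Probab. Theory Related Fields 166 (2016) 1175–1194.

[12] G. Raskutti, M.J. Wainwright, B. Yu, Restricted eigenvalue properties for correlated Gaussian designs, J. Mach. Learn. Res. 11 (2010) 2241–2259.

[13] Q. Song, F. Liang, Nearly optimal Bayesian shrinkage for high-dimensional regression, Sci. China Math. 66 (2023) 409–442; arXiv:1712.08964.

[14] C. Stein, Estimation of the mean of a multivariate normal distribution, Ann. Statist. 9 (1981) 1135–1151.

[15] S. van der Pas, B. Szabó, A. van der Vaart, Adaptive posterior contraction rates for the horseshoe, Electron. J. Stat. 11 (2017) 3196–3225.

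[16] T. Wakayama, Oracle risk and inference on the error variance under adaptive Bayesian shrinkage, arXiv:2612.38493 (2026).

[17] H. Zou, The adaptive lasso and its oracle properties, J. Amer. Statist. Assoc. 101 (2006) 1418–1429.
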